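# ON THE GLOBAL MINIMUM OF THE CROSS-VALIDATED ERROR RATE IN KERNEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ghosh and Hall (2008) expanded the leave-one-out error rate of a univariate kernel classifier for bandwidths of the optimal size, $n^{-1/5}$. We extend and sharpen their expansion, and determine what happens when the criterion is minimised over the whole range where $h\to0$ and $nh\to\infty$. The kernel is assumed to be a smooth, symmetric, compactly supported density, positive at the origin. The weighted population densities cross transversally at finitely many points, near which they have two continuous derivatives. For the results on minimisation we also assume that the leading biases cannot cancel at all crossings at once. We show that the regret of the cross-validated classifier, multiplied by $n^{2/3}$, converges in distribution to a strictly positive functional of Brownian motion. If the two populations share one bandwidth, the selected bandwidth is of size either $n^{-1/3}$ or $n^{-1/6}$, and each case has positive limiting probability.

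KEYWORDS. Bandwidth choice, Brownian motion, cross-validation, cube-root asymptotics, epi-convergence, error rate, kernel methods, regret.

SHORT TITLE. Global minimum of cross-validation.

## 1. INTRODUCTION

The bandwidths of a kernel classifier are often chosen by minimising the number of leave-one-out errors. For univariate data this is known to work badly. Theorem 2.1 of Ghosh and Hall (2008) explains why. When the bandwidths are of size $n^{-1/5}$, the part of the criterion that depends on them is dominated by noise of size $n^{-7/10}$. The regret, which one would like to minimise, is only of size $n^{-4/5}$.

That theorem does not say which bandwidths cross-validation chooses, or how much is lost by using them. To find out we must leave the scale $n^{-1/5}$. For sufficiently small bandwidths the estimated discriminant changes sign many times near each true crossing, and the effect of omitting one observation enters at first order.

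In this paper we establish the following, under the smoothness and transversality conditions (2.2). Points (c)–(e) also need condition (2.3), which excludes cancellation of biases.

(a) For bandwidths between $n^{-1/3+\epsilon}$ and $n^{-\epsilon}$ the criterion has a uniform expansion. On the scale $n^{-1/5}$ its remainder is $o_p(n^{-4/5})$, in place of $o_p(n^{-7/10})$.

(b) After centring and multiplication by $n^{2/3}$, the criterion epi-converges to an explicit process that covers all scales from $n^{-1/3}$ to $n^{-1/6}$.

(c) Over the whole range $h\to0$, $nh\to\infty$, the centred criterion is at least $1-\epsilon$ times the asymptotic regret, up to an error $O_p(n^{-2/3})$.

(d) The regret of the cross-validated classifier is of exact order $n^{-2/3}$ in probability, and has a limit distribution. Cross-validation therefore loses a factor of order $n^{2/15}$.

(e) For a common bandwidth $\hat h$, the exponent $\log\hat h/\log n$ has a nondegenerate limit law on the two points $-1/3$ and $-1/6$.

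The closest earlier work is that of Ghosh and Hall (2008) and of Hall and Kang (2005). The latter derived the asymptotic regret and pointed out the failure of leave-one-out methods. The rate $n^{-2/3}$, and Brownian motion with parabolic drift, are familiar from the cube-root theory of Chernoff (1964) and Kim and Pollard (1990). There the candidate sets form a fixed class, whereas here they are built from the same noise that is used to assess them. Maillard (2021) obtained Brownian approximations to hold-out and incomplete $V$-fold criteria in density estimation, near the optimal tuning parameter. For the use of epi-convergence in statistics see Geyer (1994), and for a perturbation approach to uniqueness of an extremum see Pimentel (2014).

## 2. MAIN RESULTS

### 2.1. Error rates and their estimators

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from distributions $F$ and $G$, with densities $f$ and $g$. The prior probabilities are $p\in(0,1)$ and $q=1-p$. Put $\Delta=pf-qg$ and $\widehat\Delta=p\hat f-q\hat g$, where
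$$\hat f(x)=\frac1{mh_1}\sum_kK\Big(\frac{x-X_k}{h_1}\Big),\qquad \hat g(x)=\frac1{nh_2}\sum_kK\Big(\frac{x-Y_k}{h_2}\Big).$$
The classifier assigns $x$ to $F$ when $\widehat\Delta(x)>0$. On a compact interval $\mathcal I$, its error rate given the data exceeds the Bayes risk by the regret
$$\mathrm{reg}(h_1,h_2)=\int_{\mathcal I}|\Delta|\,\big|I(\widehat\Delta>0)-I(\Delta>0)\big| .$$

Let $\widehat\Delta_{f,-k}$ and $\widehat\Delta_{g,-k}$ be the versions of $\widehat\Delta$ computed without $X_k$ and without $Y_k$, respectively. The cross-validation criterion is
$$\mathrm{CV}(h_1,h_2)=\frac pm\sum_kI\{\widehat\Delta_{f,-k}(X_k)<0,\,X_k\in\mathcal I\}+\frac qn\sum_kI\{\widehat\Delta_{g,-k}(Y_k)>0,\,Y_k\in\mathcal I\}.\tag{2.1}$$
Write $L$ for the same expression with $\Delta$ in place of its estimators. This is the bandwidth-free leading term in the expansion of Ghosh and Hall. We assume throughout:

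> **(2.2)** $K$ is a symmetric probability density, supported in $[-1,1]$, with $K(0)>0$. On the real line $K'$ exists and is absolutely continuous, and $K''$ has bounded variation. The densities $f$ and $g$ are continuous. The zeros of $\Delta$ in $\mathcal I$ are interior points $y_1,\dots,y_r$, where $r\ge1$. Near each $y_i$ both densities have two continuous derivatives, and $a_i\equiv\Delta'(y_i)\neq0$. Finally, $n/m\to\rho\in(0,\infty)$.

Compared with Ghosh and Hall, we add positivity of $K(0)$ and bounded variation of $K''$, and drop Hölder continuity of $f''$ and $g''$. The biweight and triweight kernels satisfy (2.2).

Put $\kappa=\int K^2$, $\kappa_2=\int x^2K(x)\,dx$ and
$$v_{i1}=p^2\rho f(y_i),\quad v_{i2}=q^2g(y_i),\quad \beta_{i1}=\tfrac12\kappa_2\,pf''(y_i),\quad\beta_{i2}=-\tfrac12\kappa_2\,qg''(y_i).$$
Hall and Kang's asymptotic formula for the mean regret is $\tau_n=\tau_n^{\rm var}+\tau_n^{\rm bias}$, where
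$$\tau_n^{\rm var}=\sum_{i,j}\frac{\kappa\,v_{ij}}{2|a_i|\,nh_j},\qquad\tau_n^{\rm bias}=\sum_i\frac{(\beta_{i1}h_1^2+\beta_{i2}h_2^2)^2}{2|a_i|}.$$

Write $h_\wedge=\min(h_1,h_2)$ and $h_\vee=\max(h_1,h_2)$. Let $\ell_n\to\infty$, as slowly as desired and with $\ell_n=o(n^{1/6})$, and put $\mathcal H_n=[\ell_n/n,\,1/\ell_n]$. We treat two search sets $\mathcal S_n$ together, each with an associated parameter set $\mathcal T$:

- For *separate bandwidths*, $\mathcal S_n=\mathcal H_n^2$ and $\mathcal T=\mathbb R^2$.
- For a *common bandwidth*, $\mathcal S_n$ and $\mathcal T$ are the diagonals of those sets.

When minimising CV we shall assume:

> **(2.3)** For each nonzero $t\in\mathcal T\cap[0,\infty)^2$ there is an $i$ with $\beta_{i1}t_1+\beta_{i2}t_2\neq0$.

Then $\tau_n\asymp(nh_\wedge)^{-1}+h_\vee^4$ on $\mathcal S_n$, so that $n^{-1/5}$ is the optimal size. For a common bandwidth, (2.3) says that $\Delta''(y_i)\ne0$ for some $i$. For separate bandwidths it holds if $f''(y_i)g''(y_i)<0$ for some $i$, or if the matrix $(\beta_{ij})$ has rank two.

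### 2.2. Expansion of the criterion to the order of the regret

**Theorem 2.1.** *Assume (2.2), and let $0<\epsilon<1/6$. With probability tending to 1, for all $h_1,h_2\in[n^{-1/3+\epsilon},n^{-\epsilon}]$ the function $\widehat\Delta$ has exactly $r$ zeros $\hat y_i$ in $\mathcal I$, and $\hat y_i\to y_i$ uniformly in probability. Independent Brownian bridges $\mathcal B_1,\mathcal B_2$, depending on $n$, can be constructed such that, with $U=pm^{-1/2}\mathcal B_1\circ F-qn^{-1/2}\mathcal B_2\circ G$,*
$$\mathrm{CV}=L+\mathrm{reg}+\sum_i\mathrm{sgn}(a_i)\{U(\hat y_i)-U(y_i)\}+\sum_{i,j}\frac{K(0)\,v_{ij}}{|a_i|\,nh_j}+o_p\Big(\frac1{nh_\wedge}\Big),\tag{2.4}$$
*uniformly in that range.*

On the scale $n^{-1/5}$, the third term is the fluctuation of size $n^{-7/10}$ found by Ghosh and Hall. They replace $\hat y_i$ by a Gaussian approximation, whereas we retain it. The second and fourth terms are of size $n^{-4/5}$, and lie within their remainder.

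### 2.3. Properties of cross-validation over the full range of bandwidths

Reparametrise each bandwidth by the increasing bijection
$$t_j=n^{1/3}h_j^2-n^{-1/3}h_j^{-1}$$
from $(0,\infty)$ to $\mathbb R$. With $t=(t_1,t_2)$, put
$$\Lambda_n(t)=n^{2/3}\{\mathrm{CV}(h_1,h_2)-L\}.$$
If the parameter converges to $t_j$, then $n^{-1/3}/h_j\to t_j^-$ and $n^{1/3}h_j^2\to t_j^+$, where $t^\pm=\max(\pm t,0)$. Thus negative values describe the scale $n^{-1/3}$, and positive values the scale $n^{-1/6}$. Every intermediate scale, including $n^{-1/5}$, collapses to zero.

Let $B=(B_{ij})$ consist of independent two-sided Brownian motions with $\mathrm{var}\,B_{ij}(s)=v_{ij}|s|$. For a function $b$ and $u\ge0$, put
$$\mathcal K_ub(s)=u^2\int K'\{u(s-s')\}\,b(s')\,ds'=u\int K\{u(s-s')\}\,db(s'),$$
with $\mathcal K_0b=0$. Write $\mathcal L_{i,t}B=\sum_j\mathcal K_{t_j^-}B_{ij}$, and define
$$Z_i(s)=\tfrac12a_is^2+B_{i1}(s)+B_{i2}(s),\qquad\gamma_i(t)=K(0)\sum_jv_{ij}t_j^-,$$
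$$D_{i,t}(s)=a_is+\sum_j\beta_{ij}t_j^++\mathcal L_{i,t}B(s).$$

A zero of a $C^1$ function is *simple* if the derivative there is nonzero. Call the function *regular* if all its zeros are simple. Call it *tame* if it has finitely many simple zeros and does not take both signs on any of the intervals into which they divide its domain. Call $t$ regular, or tame, if every $D_{i,t}$ is so.

Let $\mathcal Z_i(t)$ be the set of simple zeros of $D_{i,t}$. For tame $t$ put
$$\Lambda(t)=\sum_{i=1}^r\ \sum_{s\in\mathcal Z_i(t)}\Big[\mathrm{sgn}\{D_{i,t}'(s)\}\,Z_i(s)+\frac{\gamma_i(t)}{|D'_{i,t}(s)|}\Big],\tag{2.5}$$
and otherwise put $\Lambda(t)=\infty$. The first term in brackets comes from the resubstitution error. The second is the leave-one-out correction, which charges a penalty for each change of sign.

**Theorem 2.2.** *Assume (2.2).*

(i) *The samples and $B$ can be constructed on one probability space so that, with probability 1, the following holds for all $t\in\mathcal T$. For every sequence $t_n\to t$ in $\mathcal T$,*
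$$\liminf\Lambda_n(t_n)\ge\Lambda(t).$$
*Moreover, $\Lambda_n(t_n)\to\Lambda(t)$ for some such sequence, and for every such sequence if $t$ is regular.*

(ii) *If (2.3) also holds then, for each $\epsilon\in(0,1)$,*
$$\sup_{\mathcal S_n}\big[(1-\epsilon)\,\tau_n-(\mathrm{CV}-L)\big]^+=O_p(n^{-2/3}).\tag{2.6}$$

Part (i) says that $\Lambda_n$ epi-converges to $\Lambda$. This mode of convergence is appropriate because the penalty in (2.5) is unbounded near values of $t$ at which two zeros merge.

### 2.4. Properties of the cross-validated classifier

The criterion takes only finitely many values, so it attains its minimum on $\mathcal S_n$. Let $(\hat h_1,\hat h_2)$ be any measurable minimiser.

**Theorem 2.3.** *Assume (2.2) and (2.3), and use the construction in Theorem 2.2.*

(i) *With probability 1, $\Lambda$ attains a finite, strictly negative minimum on $\mathcal T$, and all its minimisers have the same sets $\mathcal Z_1(t),\dots,\mathcal Z_r(t)$.*

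(ii) *In probability, $n^{2/3}\{\mathrm{CV}(\hat h_1,\hat h_2)-L\}\to\min_{\mathcal T}\Lambda$ and*
$$n^{2/3}\,\mathrm{reg}(\hat h_1,\hat h_2)\to\mathcal R\equiv\tfrac12\sum_i\sum_{s\in\mathcal Z_i(t)}\mathrm{sgn}\{D'_{i,t}(s)\}\,a_is^2,$$
*where $t$ is any minimiser of $\Lambda$. With probability 1, $0<\mathcal R<\infty$.*

(iii) *There is an event $\mathcal F$, determined by $B$ and of probability $\pi>0$, with these properties. On $\mathcal F$, $\log(n^{1/3}\hat h_\wedge)=O_p(1)$. On its complement, $\log(n^{1/6}\hat h_\vee)=O_p(1)$ and $n^{1/3}\hat h_\wedge\to\infty$ in probability.*

(iv) *For a common bandwidth $\hat h$ we have $0<\pi<1$. In particular, $\log\hat h/\log n$ converges in distribution to a variable that equals $-1/3$ with probability $\pi$ and $-1/6$ with probability $1-\pi$.*

The limits depend neither on $\ell_n$ nor on how ties among minimisers of CV are broken. For a common bandwidth and a single crossing, measuring $s$ in units of $\{(v_{11}+v_{12})/a_1^2\}^{1/3}$ shows that $\pi$ depends only on $K$.

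We do not evaluate $\pi$. Nor do we claim that the minimiser of $\Lambda$ is unique; part (i) concerns the classifier that it defines.

## 3. TECHNICAL ARGUMENTS

### 3.1. Preliminary arguments

Throughout, $c$ and $C$ denote positive constants whose values may change. Let $\nu_1$ and $\nu_2$ be $p$ and $q$ times the two empirical measures, and put $\nu=\nu_1-\nu_2$. Let $\alpha_1=\nu_1-E\nu_1$ and $\alpha_2=-(\nu_2-E\nu_2)$, restricted to a fixed compact neighbourhood of $\mathcal I$. Measures of intervals $(x,x']$ are oriented, changing sign when $x'<x$. For $S\subseteq\mathcal I$ put $R(S)=\nu_1(S)+\nu_2(\mathcal I\setminus S)$, so that $L=R(\{\Delta<0\})$ almost surely.

*Leaving one out.* We have
$$\widehat\Delta_{f,-k}(X_k)=\widehat\Delta(X_k)-\frac{p\,\{K(0)-h_1\hat f(X_k)\}}{(m-1)h_1},$$
and similarly for $Y_k$, with the opposite sign. By the Dvoretzky–Kiefer–Wolfowitz inequality, $h_1\hat f$ and $h_2\hat g$ tend to zero almost surely, uniformly over $\mathcal I$ and $\mathcal H_n$, however the samples are coupled. Hence, for some $\epsilon_n\to0$, CV lies between the two values of
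$$\nu_1\{x\in\mathcal I:\widehat\Delta(x)<\eta_1\}+\nu_2\{x\in\mathcal I:\widehat\Delta(x)>-\eta_2\},\tag{3.1}$$
where $\eta_1=(1\pm\epsilon_n)p\rho K(0)/(nh_1)$ and $\eta_2=(1\pm\epsilon_n)qK(0)/(nh_2)$. The same is true of the contribution from any subinterval. Our arguments apply to both signs, so we identify CV with (3.1).

*The mean.* Put $\mu=E\widehat\Delta$. Uniformly over $\mathcal H_n^2$, $\mu\to\Delta$ on $\mathcal I$. Near each $y_i$ we also have $\mu'\to\Delta'$ and $\mu-\Delta=O(h_\vee^2)$. So for large $n$, $\mu$ has exactly $r$ zeros $z_i$ in $\mathcal I$, and Taylor expansion gives
$$|\mu(x)|\ge c\,d(x)\ \text{ on }\mathcal I,\qquad z_i-y_i=-a_i^{-1}\sum_j\beta_{ij}h_j^2+o(h_\vee^2),\tag{3.2}$$
where $d(x)=\min_i|x-z_i|$.

*Local coordinates.* Given a point $x$ and a scale $\lambda\in[n^{-1},n^{-1/3}]$, put $\sigma=(n\lambda)^{-1/2}$, so that $\lambda\le\sigma\le1$. Put $u_j=\lambda/h_j$, and define
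$$B^x_j(s)=\frac{\alpha_j(x,x+\lambda s]}{\lambda\sigma},\qquad Z^x(s)=\frac{\nu(x,x+\lambda s]}{\lambda\sigma},\qquad\tilde\nu_j(\cdot)=\frac{\nu_j(x+\lambda\,\cdot)}{\lambda\sigma}.$$
Integration by parts gives
$$D^x(s)\equiv\sigma^{-1}\widehat\Delta(x+\lambda s)=\sigma^{-1}\mu(x+\lambda s)+\sum_j\mathcal K_{u_j}B_j^x(s).\tag{3.3}$$

Let $\|b\|=\sup_s|b(s)|/(1+|s|)^{3/4}$, summed over components if there are several. For bounded $u$,
$$|(\mathcal K_ub)^{(l)}(s)|\le Cu^{l+1/4}(1+|s|)^{3/4}\|b\|,\qquad l=0,1,2,\tag{3.4}$$
the case $l=2$ being read as a local Lipschitz bound for the first derivative. It follows that $(u,b)\mapsto\mathcal K_ub$ is continuous into $C^1$ on compact sets, including at $u=0$.

Define
$$Q_x=1+\|B^x\|+\sum_j\sup_{s,s'\in[0,1]}\frac{|B_j^x(s)-B_j^x(s')|}{(|s-s'|+\sigma^2)^{1/3}}.$$
Then, for each $k\geq 1$ and uniformly in $x$, $\lambda$, $n$ and $N\ge1$,
$$E\,Q_x^k\le C_k,\qquad E\Big\{\sup_{|s|\ge N}\frac{|B^x_j(s)|}{(1+|s|)^{3/4}}\Big\}^k\le C_kN^{-k/4}.\tag{3.5}$$

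Indeed, by Rosenthal's inequality an increment of $B_j^x$ over a length $\delta$ has $L^k$ norm at most $C(\delta+\sigma^2)^{1/2}$. Take $k>6$ and chain over dyadic intervals down to length of order $\sigma^2$. On an interval of that length, monotonicity of the empirical distribution function bounds the oscillation by the absolute increment plus $C\sigma$. This controls the last term in $Q_x$. The same chaining bounds the $L^k$ norm of $\sup_{|s|\le N}|B_j^x(s)|$ by $CN^{1/2}$, and summing over dyadic $N$ completes the proof of (3.5).

Suppose $x\to y_i$ and $n\lambda\to\infty$. The central limit theorem and these bounds show that $B^x$ converges weakly to $B_i=(B_{i1},B_{i2})$, jointly in $i$. Here $B^x(s)/(1+|s|)^{3/4}$ is viewed in the Skorokhod space over the compactified line, where convergence to a continuous limit is convergence in $\|\cdot\|$.

Put $\lambda_k=2^{-k}n^{-1/3}$ for $k\ge0$. At scale $\lambda=\lambda_k$ we have $\lambda/\sigma=2^{-3k/2}$. The *cells* at this scale are those intervals $(x,x+\lambda]$, with $x\in y_1+\lambda\mathbb Z$, that meet $\mathcal I$. Sums over $x$ are sums over cells, and $\xi_{ix}=(x-y_i)/\sigma$.

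**Lemma 3.1.** (a) *We have*
$$A_n\equiv\max_i\ \max_{k:\,n\lambda_k\ge1}\ \frac\lambda\sigma\sum_x\frac{Q_x^{36}}{(1+|\xi_{ix}|)^2}=O_p(1).$$

(b) *Let $\phi$ be continuous with compact support, let $\Gamma$ be a bounded Lipschitz function of the path, and let $k_n\to\infty$. Then, in probability and uniformly over $k\ge k_n$ with $n\lambda_k\ge\ell_n/2$,*
$$\frac\lambda\sigma\sum_x\phi(\xi_{ix})\,\Gamma(B^x)\to E\,\Gamma(B_i)\int\phi .$$

*Proof.* Each sum has the form $\sum w_xV_x$, with $|w_x|\le C\lambda/\sigma$, $\sum|w_x|\le C$, and $V_x$ equal to $Q_x^{36}$ or $\Gamma(B^x)$. The means are bounded in case (a), and converge uniformly to the stated limit in case (b).

Let $V_x^N$ be computed from the path stopped outside $[-N,N]$. By (3.5) it has bounded fourth moment and is within $CN^{-1/4}$ of $V_x$ in $L^2$. If $|x-x'|>2N\lambda$, then $V_x^N$ and $V_{x'}^N$ depend on the data in disjoint intervals.

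A binomial law with success probability $\theta$ is within $\theta$, in total variation, of the Poisson law with the same mean (Barbour and Hall, 1984). So the data in the two intervals are within $CN\lambda$ of a Poisson process, and the strong mixing coefficient between the intervals is at most $CN\lambda$. By Davydov's (1968) inequality, a covariance is at most a constant times the square root of this coefficient times the two $L^4$ norms. Therefore
$$\mathrm{sd}\Big(\sum w_xV_x\Big)\le C\big\{N^{-1/4}+(N\lambda/\sigma)^{1/2}+(N\lambda)^{1/4}\big\}.$$
Taking $N=(\sigma/\lambda)^{1/2}$ gives the bound $C2^{-3k/16}$. This is summable in $k$, and both parts follow. ∎

*Traversals.* Let $J$ be a compact interval and put $e_j=\eta_j/\sigma$. The rescaled contribution of $x+\lambda J$ to (3.1), minus $\tilde\nu_2(J)$, is
$$\Psi=\tilde\nu_1\{s\in J:D^x<e_1\}+\tilde\nu_2\{s\in J:D^x>-e_2\}-\tilde\nu_2(J).$$

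A *traversal* is an open subinterval of $J$ on which $-e_2<D^x<e_1$, and at whose ends $D^x$ takes the two values $-e_2$ and $e_1$. There are finitely many, say $J_1,\dots,J_N$, and they are disjoint. Cut $J$ at one zero of $D^x$ in each. No resulting piece contains both a point where $D^x\le-e_2$ and a point where $D^x\ge e_1$. Hence a union $S$ of alternate pieces satisfies $\{D^x\le-e_2\}\subseteq S\subseteq\{D^x<e_1\}$, and so
$$\Psi\ge\int_SdZ^x+\sum_{l=1}^N\{\tilde\nu_1(J_l\setminus S)+\tilde\nu_2(J_l\cap S)\}.\tag{3.6}$$

The intervals $J_l\setminus S$ and $J_l\cap S$ have lengths at least $e_1$ and $e_2$, respectively, divided by $\sup_{J_l}|(D^x)'|$. Put $\gamma_*=(e_1\inf pf+e_2\inf qg)/\sigma$, the infima being over $x+\lambda J$. Writing osc for oscillation, we obtain
$$\Psi\ge\int_SdZ^x+\sum_{l=1}^N\Big\{\frac{\gamma_*}{\sup_{J_l}|(D^x)'|}-\sum_j\mathrm{osc}_{J_l}B_j^x\Big\}.\tag{3.7}$$

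**Lemma 3.2.** *Consider a sequence of outcomes and parameters along which $x\to y_i$, $\sigma\to0$, and each $u_j$ has a finite limit. Let $\gamma$ be the limit of $K(0)\sum_jv_{ij}u_j$. Suppose that on $J$ each $B^x_j$ converges uniformly to a continuous function, $Z^x\to Z$ uniformly with $Z$ continuous, and $D^x\to D$ in $C^1$, with $D\ne0$ at the ends of $J$. For tame $D$ put*
$$\Psi_\infty=\int_{S(D)}dZ+\sum_{\text{simple zeros }s}\frac{\gamma}{|D'(s)|},$$
*where $S(D)$ is the union of those intervals, cut out by the simple zeros, on which $D\le0$. Otherwise put $\Psi_\infty=\infty$.*

*If $D$ is regular then $\Psi\to\Psi_\infty$. If $\gamma>0$ then, for any $D$, $\liminf\Psi\ge\Psi_\infty$.*

*Proof.* Note that $\gamma_*\to\gamma$. Near a simple zero $s$ of $D$, the function $D^x$ is eventually strictly monotone and has exactly one traversal, which shrinks to $s$. The corresponding summand in (3.6) tends to $\gamma/|D'(s)|$. If $D$ is regular, these traversals eventually make up the whole set $\{-e_2<D^x<e_1\}$, and (3.6) is an equality. This proves the first claim.

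Now let $\gamma>0$, and take any subsequence along which $\Psi$ is bounded above. Among disjoint subintervals of $J$, at most $|J|/\delta$ are longer than $\delta$. So if $N\to\infty$, uniform convergence to continuous limits makes the integral and the oscillations in (3.7) total $o(N)$. The remaining terms total at least $cN$. Hence $N$ is bounded.

By (3.7) again, each $\sup_{J_l}|(D^x)'|$ is bounded away from zero. Points at which these suprema are attained can therefore accumulate only at simple zeros of $D$. Thus $D$ has finitely many simple zeros, and eventually the only traversals are those attached to them.

On each piece between cuts, either $D^x<e_1$ throughout or $D^x>-e_2$ throughout. So $D$ is tame and $\int_SdZ^x\to\int_{S(D)}dZ$. Passing to the limit in (3.6) proves the second claim. ∎

### 3.2. Proof of Theorem 2.1

Apply Bernstein's inequality on a grid of mesh $1/n$. With probability tending to 1, for all intervals $J$,
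$$|\alpha_j(J)|\le C\big\{(|J|\,n^{-1}\log n)^{1/2}+n^{-1}\log n\big\}.\tag{3.8}$$
Integrating by parts, we obtain $|\widehat\Delta^{(l)}-\mu^{(l)}|\le C\{\log n/(nh_\wedge^{2l+1})\}^{1/2}\to0$ for $l=0,1$, uniformly. This proves the claim about zeros.

By (3.1),
$$\mathrm{CV}-R(\{\widehat\Delta<0\})=\nu_1\{0\le\widehat\Delta<\eta_1\}+\nu_2\{-\eta_2<\widehat\Delta<0\},$$
all sets being taken within $\mathcal I$. The $j$th set on the right consists of $r$ intervals, adjacent to the points $\hat y_i$, of lengths $\{1+o(1)\}\eta_j/|a_i|\ge cn^{\epsilon-1}$. By (3.8) their $\nu_j$-measures are $\{1+o(1)\}K(0)v_{ij}/(|a_i|nh_j)$. Also,
$$R(\{\widehat\Delta<0\})-L=\mathrm{reg}+\sum_i\mathrm{sgn}(a_i)\,(\alpha_1+\alpha_2)(y_i,\hat y_i]+O(n^{-1}).$$

Komlós, Major and Tusnády (1975) construct a Brownian bridge $\mathcal B_1$ such that the empirical distribution function of the $X_k$ equals $F+m^{-1/2}\mathcal B_1\circ F+O_p(m^{-1}\log m)$, uniformly. Apply this to each sample. Since $n^{-1}\log n=o\{(nh_\wedge)^{-1}\}$, (2.4) follows. ∎

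### 3.3. Proof of Theorem 2.2(i)

Take $\lambda=\sigma=n^{-1/3}$. By Skorokhod's representation we may arrange that $\|B^{y_i}-B_i\|\to0$ almost surely for each $i$. Fix such an outcome, and let $t_n\to t$. By (3.3), (3.4) and Taylor expansion, on compact sets $D^{y_i}\to D_{i,t}$ in $C^1$ and $Z^{y_i}\to Z_i$ uniformly.

Consider a point $y_i+\lambda s\in\mathcal I$ whose nearest crossing is $y_i$. There $|\mu|/\sigma\ge c|s|-C$, by (3.2), while $|\widehat\Delta-\mu|/\sigma\le C(1+|s|)^{3/4}$, by (3.4). So there is an $N$ such that, wherever $|s|\ge N$, both the classifier and its leave-one-out versions eventually agree with the Bayes rule.

Apply Lemma 3.2 on $[-N,N]$, and subtract the corresponding part of $L$. If $\gamma_i(t)=0$ then $D_{i,t}$ is linear, and hence regular. We obtain $\liminf\Lambda_n(t_n)\ge\Lambda(t)$, with convergence when $t$ is regular.

It remains to show that, for each closed ball $A\subseteq\mathcal T$ with rational centre and radius,
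$$\inf_A\Lambda=\inf\{\Lambda(t):t\in A\text{ regular}\}\quad\text{almost surely.}\tag{3.9}$$
Given (3.9), a diagonal argument supplies the required sequence for every $t$.

Let $\mathbb B$ be the separable Banach space, with norm $\|\cdot\|$, of arrays of continuous functions that vanish at 0 and are $o(|s|^{3/4})$ at infinity. Let $\mathcal P$ be a countable dense set of smooth, compactly supported arrays. The law of $B$ has full support in $\mathbb B$. The pairs $(t,B)$ for which $t$ is regular form an open set, on which $\Lambda=\Lambda(t;B)$ is continuous.

By the Cameron–Martin theorem, if $\psi(0)=0$ and $\int|\psi'|^2<\infty$ then $B+\psi$ and $B$ have equivalent laws, at total variation distance at most $C(\int|\psi'|^2)^{1/2}$. Together with Lusin's theorem this gives, for every measurable $M:\mathbb B\to[-\infty,\infty]$,
$$M(B+\psi)\to M(B)\ \text{ in probability as }\int|\psi'|^2\to0.\tag{3.10}$$

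Let $M(B)$ be the right side of (3.9). It is upper semicontinuous, and so measurable. By (3.10) there is a sequence $\epsilon_k\downarrow0$ such that, almost surely, $M(B+\epsilon_kP)\to M(B)$ for all $P\in\mathcal P$.

Take $t\in A$ tame but not regular, so that $u=t_j^->0$ for some $j$. Choose $N$ so large that no $D_{i,t}$ has a zero outside $(-N,N)$, even after $B$ is perturbed by an array of norm at most 1. Surround each simple zero by a short interval on which $D'_{i,t}\ne0$. On the rest of $[-N,N]$ there is a sign pattern $\varsigma_i=\pm1$, switching at each of these intervals, with $\varsigma_iD_{i,t}\ge0$.

The operator $\mathcal K_u$ has finite range of dependence, and maps the polynomials vanishing at 0 onto all polynomials. Hence some $P\in\mathcal P$ satisfies, for each $i$,
$$\varsigma_i\,\mathcal L_{i,t}P\ge c>0\quad\text{on }[-N,N]\text{ outside the chosen intervals.}\tag{3.11}$$
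For large $k$ the point $t$ is then regular for $B+\epsilon_kP$, with exactly one zero in each chosen interval, and $\Lambda(t;B+\epsilon_kP)\to\Lambda(t;B)$. Therefore $M(B)\le\Lambda(t;B)$, which proves (3.9). ∎

### 3.4. Proof of Theorem 2.2(ii)

Given bandwidths in $\mathcal H_n$, let $\lambda=\lambda_k$ be the largest of the scales $\lambda_0,\lambda_1,\dots$ not exceeding $h_\wedge$. Then $u\equiv\max(u_1,u_2)\le1$, and $u>1/2$ unless $k=0$, in which case $\lambda=\sigma$. Let $\lambda\sigma\Phi_x$ be the contribution of the cell at $x$ to $\mathrm{CV}-R(\{\mu<0\})$.

*Step 1: a bound for each cell.* We claim that, with $Q=Q_x$,
$$\Phi_x\ge-C\,(Q^7+h_\vee^2/\sigma)\,I\{d(x)\le C\sigma Q\}.\tag{3.12}$$

On the cell, $|\widehat\Delta-\mu|\le C\sigma Q$ and $\eta_j\le C\sigma^2$. So by (3.2), $\Phi_x=0$ unless $d(x)\le C\sigma Q$, which we now assume. The total rescaled mass of the cell is at most $C(\sigma^{-1}+Q)$. This proves (3.12) when $\sigma Q^7\ge c_1$, for any fixed $c_1>0$.

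Suppose then that $\sigma Q^7<c_1$, with $c_1$ small. The cell lies near some $y_i$, where $f$, $g$ and $|\mu'|$ are bounded away from zero. There
$$\gamma_*\ge cu,\qquad(D^x)'=(\lambda/\sigma)\mu'+O(uQ),\qquad|\Delta|\le C(\sigma Q+h_\vee^2).$$
Let $N$ be the number of traversals. By (3.7), the definition of $Q$ and Hölder's inequality,
$$\Phi_x\ge-C(Q+h_\vee^2/\sigma)-CQ\big\{(N+1)^{2/3}+(N+1)\sigma^{2/3}\big\}+cNu/Q .$$

If $uQ$ is below a sufficiently small constant, then $\lambda=\sigma$, $D^x$ is monotone and $N\le1$, so (3.12) holds. Otherwise the last term is at least $cN/Q^2$. Half of this absorbs $CQN\sigma^{2/3}$ if $c_1$ is small enough. Finally, $\inf_N(cN/Q^2-CQN^{2/3})\ge-CQ^7$. This proves (3.12).

The indicator in (3.12) is at most $CQ^2\sum_i(1+|x-z_i|/\sigma)^{-2}$. By (3.2),
$$(1+|x-z_i|/\sigma)^{-2}\le C(1+h_\vee^2/\sigma)^2(1+|\xi_{ix}|)^{-2}.$$
Sum (3.12) over cells, apply Hölder's inequality with exponent 4, and then use the last display. This gives
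$$\mathrm{CV}-R(\{\mu<0\})\ge-CA_n^{1/4}\,\sigma^{1/2}(\sigma+h_\vee^2)^{3/2}.\tag{3.13}$$

Also, $R(\{\mu<0\})-L=\sum_i\mathrm{sgn}(a_i)\,\nu(y_i,z_i]+O(n^{-1})$. Using (3.2), and (3.5) at scale $n^{-1/3}$, we have uniformly
$$R(\{\mu<0\})-L=\tau_n^{\rm bias}+o(h_\vee^4)+O_p\big\{n^{-2/3}(1+n^{1/3}h_\vee^2)^{3/4}\big\}.\tag{3.14}$$

*Step 2: small bandwidths.* Fix $C_0$ and let $k_n\to\infty$. We show that, uniformly over bandwidths with $k\ge k_n$ and $h_\vee^2\le C_0\sigma$,
$$\mathrm{CV}-R(\{\mu<0\})\ge\tau_n^{\rm var}-o_p(\sigma^2).\tag{3.15}$$

By passing to subsequences we may suppose that Lemma 3.1(b) holds almost surely for a countable convergence-determining family of pairs $(\phi,\Gamma)$. By Lemma 3.1(a) it then suffices to treat a fixed outcome, and an arbitrary sequence of bandwidths, along a subsequence on which $A_n$ is bounded. We may also suppose that $(z_i-y_i)/\sigma\to b_i$, and that each $u_j$ has a limit, again written $u_j$.

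Assign each cell to its nearest $z_i$, and give mass $\lambda/\sigma$ to the point $(\xi_{ix},B^x)$. On bounded ranges of $\xi$, the resulting measure converges weakly to the product of Lebesgue measure and the law of $B_i$.

Suppose $(\xi_{ix},B^x)\to(\xi,B_i)$. Put $\omega=a_i(\xi-b_i)$, $\zeta=\sum_j\mathcal K_{u_j}B_{ij}$ and $W=B_{i1}+B_{i2}$. On $[0,1]$ we have $D^x\to\omega+\zeta$ in $C^1$, and $Z^x(s)\to a_i\xi s+W(s)$ uniformly. By Sard's theorem and Lemma 3.2, for almost every $\omega$,
$$\Phi_x\to\Phi\equiv\int_0^1\{I(\omega+\zeta<0)-I(\omega<0)\}\{(\omega+a_ib_i)\,ds+dW\}+\sum_{s\in[0,1]:\,\zeta(s)=-\omega}\frac\gamma{|\zeta'(s)|}.$$

By (3.12), $\Phi_x^-\le CQ_x^7I(|\xi_{ix}|\le CQ_x)$. So the cells with $Q_x>N$ or $|\xi_{ix}|>N$ contribute at most $CA_nN^{-27}$ to $(\lambda/\sigma)\sum\Phi_x^-$. Skorokhod's representation and Fatou's lemma now show that $\Phi^-$ is integrable, and that
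$$\liminf\sigma^{-2}\big[\mathrm{CV}-R(\{\mu<0\})\big]\ge\sum_i|a_i|^{-1}E\int\Phi\,d\omega .$$

The integral over $\omega$ can be computed exactly:
$$\int\Phi\,d\omega=\int_0^1\big(\tfrac12\zeta^2-a_ib_i\zeta\big)\,ds-\int_0^1\zeta\,dW+\gamma .\tag{3.16}$$
The first term comes from Fubini's theorem. The last comes from the area formula, since $\zeta'\ne0$ almost everywhere, almost surely.

The middle term is a Riemann–Stieltjes integral. With $\zeta$ held fixed, it follows from Fubini's theorem for smooth $W$, and for continuous $W$ by uniform approximation. The approximation is valid because the number of solutions of $\zeta=-\omega$ has integral $\int_0^1|\zeta'|<\infty$ with respect to $\omega$.

Now $E\zeta=0$ and $E\zeta^2=\kappa\sum_jv_{ij}u_j$. Moreover,
$$E\big[\zeta(s)\{W(s+\delta)-W(s)\}\big]=\sum_jv_{ij}u_j\int_0^\delta K(u_js')\,ds'\sim\gamma\delta\quad\text{as }\delta\downarrow0 .$$
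Riemann sums, which are dominated by $C\|\zeta\|_{C^1}\sup_{[0,1]}|W|$, therefore give $E\int_0^1\zeta\,dW=\gamma$. So (3.16) has mean $\frac12\kappa\sum_jv_{ij}u_j$. Since $\sigma^2\lambda/h_j=(nh_j)^{-1}$, this proves (3.15).

*Step 3: conclusion.* By (2.3), $\tau_n\asymp u\sigma^2+h_\vee^4$. Fix $\delta>0$.

By (3.13) and (3.14) we can choose $C_0$ so that, for large $n$ and with probability at least $1-\delta$, $\mathrm{CV}-L\ge(1-\epsilon)\tau_n$ whenever $h_\vee^2>C_0\sigma$.

Since $k_n\to\infty$ was arbitrary, (3.14) and (3.15) provide a fixed $k_0$ for which the same is true whenever $h_\vee^2\le C_0\sigma$ and $k\ge k_0$.

For the remaining bandwidths, $\tau_n=O(n^{-2/3})$, and (3.13) and (3.14) give $\mathrm{CV}-L\ge-O_p(n^{-2/3})$. This proves (2.6). ∎

We record a variant for later use. Let $\mathrm{CV}^\circ$ and $L^\circ$ be obtained by deleting the summands for data in $y_1+n^{-1/3}(-3,3]$, an interval which is a union of cells. Step 1 bounds each cell separately. In Step 2 the deleted cells have total mass $6n^{-1/3}/\sigma\to0$. The same proof therefore gives, uniformly in $h\in\mathcal H_n$ with $h\le n^{-1/3}$,
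$$\mathrm{CV}^\circ(h,h)-L^\circ\ge c\,(nh)^{-1}-O_p(n^{-2/3}).\tag{3.17}$$

### 3.5. Proof of Theorem 2.3

By (2.3) we may label the crossings so that $\beta_{11}+\beta_{12}\ne0$. When arguing about $\Lambda$ alone we may also suppose that $a_1>0$ and $\beta_{11}+\beta_{12}<0$. This is because (2.5) is unchanged by negating $D_{1,t}$ and $Z_1$, and by replacing them with $-D_{1,t}(-s)$ and $Z_1(-s)$.

*Step 1: the minimum.* Let $\hat t_n$ correspond to $(\hat h_1,\hat h_2)$. Each bounded subset of $\mathcal T$ eventually corresponds to bandwidths in $\mathcal S_n$. Since $\Lambda_n(\hat t_n)\le\Lambda_n(0)\to\Lambda(0)=0$, (2.6) shows that $\hat t_n=O_p(1)$. In particular, $\hat t_n$ almost surely has a bounded subsequence.

By Theorem 2.2(i), along any convergent subsequence the limit minimises $\Lambda$, and $\Lambda_n(\hat t_n)\to\min\Lambda$. So the minimum is attained and finite, and by tightness $\Lambda_n(\hat t_n)\to\min\Lambda$ in probability. The set of minimisers is closed, since an epi-limit is lower semicontinuous.

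For $w\ge0$,
$$\Lambda(w,w)=\sum_i\mathrm{sgn}(a_i)\,Z_i\{-(\beta_{i1}+\beta_{i2})w/a_i\}.$$
This is a nondegenerate Brownian motion in $w$ plus a multiple of $w^2$. Hence $\min\Lambda<0$ almost surely.

*Step 2: uniqueness of the simple zeros.* We shall show that a tie can be broken by a perturbation of $B$ that is negligible in the sense of (3.10).

A *chart* consists of a closed rational ball $A\subseteq\mathcal T$, a ball $O$ from a countable base of $\mathbb B$, an integer $N$, an array $P\in\mathcal P\cup\{0\}$ and, for each $i$, finitely many disjoint closed rational intervals in $(-N,N)$, called *gates*. Let $\varsigma_i$ be the sign pattern off the gates that switches at each gate and equals $\mathrm{sgn}\,a_i$ on the far right. We require the following, for all $i$, $t\in A$ and $B\in O$:

- $\varsigma_iD_{i,t}>0$ for $|s|\ge N$ and at the ends of the gates.
- $|D'_{i,t}|\ge1/N$ on the gates.
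- On the rest of $[-N,N]$, either $\varsigma_i\mathcal L_{i,t}P\ge1/N$ throughout the chart, or $\varsigma_iD_{i,t}>0$ throughout the chart.

There are countably many charts. Call $t\in A$ *feasible* for $B$ if $\varsigma_iD_{i,t}\ge0$ off the gates, for each $i$. A feasible $t$ is tame, with one simple zero in each gate and no others. Let $M(B)$ now denote the minimum of $\Lambda(t;B)$ over feasible $t$, or $\infty$ if there are none. It is lower semicontinuous on $O$.

By (3.11) and continuity, every tame pair $(t,B)$ is feasible in charts with arbitrarily short gates. (If $t$ is regular, use the second alternative in the last requirement.)

Suppose two minimisers have different simple zeros. Then there are two charts, with minima $M$ and $M'$, such that
$$B\in O\cap O',\qquad M(B)=M'(B)<\infty,\tag{3.18}$$
and such that, for some $i$, a gate $J$ of the first chart is disjoint from all gates with index $i$ in the second. It suffices to show that (3.18) has probability zero for each such pair of charts.

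We first record a perturbation bound, valid in any chart. Let $\delta\downarrow0$. Suppose that $\chi=\chi_\delta\in\mathbb B$ satisfies $\|\chi\|\to0$ and that, uniformly over $A$ and $[-N,N]$,
$$\chi'=O(1),\qquad\mathcal L_{i,t}\chi=O(\delta^3),\qquad(\mathcal L_{i,t}\chi)'=O(\delta^2)\quad\text{for each }i.\tag{3.19}$$
If $C$ is large enough then, for small $\delta$, every $t$ feasible for $B$ is feasible for $B+\chi+C\delta^3P$. Its simple zeros move by $O(\delta^3)$, and by (3.4) the slopes at them change by $O(\delta^2)$. Brownian paths are locally Hölder continuous with exponent $2/5$. Therefore
$$\Lambda(t;B+\chi+C\delta^3P)=\Lambda(t;B)+\sum_{i,j}\sum_{s\in\mathcal Z_i(t)}\mathrm{sgn}\{D_{i,t}'(s)\}\,\chi_{ij}(s)+O(\delta^{6/5}).\tag{3.20}$$
This holds uniformly over paths $B$ whose distance from the complement of $O$ is bounded below, and whose Hölder constant on $[-N,N]$ is bounded above.

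Let $\phi$ be smooth and compactly supported, equal to 1 on $J$ and to 0 on every other gate with index $i$ in either chart. For $\theta\in\{0,\frac12\pi,\pi,\frac32\pi\}$ (here $\pi$ is the usual constant), let $\psi$ be the array whose only nonzero component is
$$\psi_{i1}(s)=\delta^{7/6}\{\phi(s)\sin(s/\delta+\theta)-\phi(0)\sin\theta\}.$$
Since $K''$ has bounded variation, integration by parts gives $\mathcal K_u\psi_{i1}=O(\delta^{19/6})$ and $(\mathcal K_u\psi_{i1})'=O(\delta^{13/6})$, uniformly for bounded $u$. So $\psi$ satisfies (3.19) in both charts. So does $\chi_\theta=\psi+C\delta^3P$, and $\int|\chi_\theta'|^2=O(\delta^{1/3})$.

The signs of the slopes at the simple zeros of $D_{i,t}$ sum to $\mathrm{sgn}\,a_i$. Hence the constant part of $\psi$ contributes the same amount, $c_\delta$ say, to (3.20) in either chart. Apply (3.20) at a minimiser in the first chart. For at least one of the four values of $\theta$,
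$$M(B+\chi_\theta)\le M(B)+c_\delta-\tfrac12\delta^{7/6}+O(\delta^{6/5}).\tag{3.21}$$
Next apply (3.20) in the second chart, at the path $B+\chi_\theta$ and with $\chi=-\chi_\theta$. Writing $\bar P$ for the array in that chart, we get
$$M'(B+C'\delta^3\bar P)\le M'(B+\chi_\theta)-c_\delta+O(\delta^{6/5}).\tag{3.22}$$

We claim that, on the event (3.18),
$$M'(B+C'\delta^3\bar P)=M'(B)+O_p(\delta^{6/5}).\tag{3.23}$$
Let $\vartheta(B)\in[0,1]$ be a cutoff that is a Lipschitz function of the distance of $B$ from the complement of $O'$ and of the Hölder constant of $B$. Take it to vanish outside a set on which (3.20) is uniform. Put $\Gamma=\vartheta\arctan M'$.

By (3.20) with $\chi=0$, we have $\Gamma(B+C'\delta^3\bar P)\le\Gamma(B)+C\delta^{6/5}$ for all $B$. By the Cameron–Martin bound, these two values of $\Gamma$ have means differing by $O(\delta^3)$. It follows that
$$E\,|\Gamma(B+C'\delta^3\bar P)-\Gamma(B)|=O(\delta^{6/5}).$$
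The sets $\{\vartheta=1\}$ can be chosen to exhaust $O'$ up to a null set, and so (3.23) holds.

Since $6/5>7/6$, (3.21)–(3.23) show that on (3.18), apart from an event of probability tending to zero, $M(B+\chi_\theta)<M'(B+\chi_\theta)$ for some $\theta$. On the other hand, apply (3.10) to the indicator of (3.18). Apart from an event of probability tending to zero, if (3.18) holds for $B$ then it holds for all four paths $B+\chi_\theta$. Hence (3.18) has probability zero. This completes the proof of (i).

*Step 3: the regret.* We first check that, almost surely, the zero set of every $D_{i,t}$ has Lebesgue measure zero. This is clear for $t\in[0,\infty)^2$, so restrict $t$ to a compact set on which $\min_jt_j<0$.

Fix nine distinct points $s_l$. Distinct translates of $K$ are linearly independent, so the Gaussian vector $(D_{i,t}(s_l))_l$ has a density that is bounded uniformly in $t$. The vector is Hölder continuous in $t$ with exponent $1/4$, because $\partial_u\mathcal K_ub(s)=O(u^{-3/4}\|b\|)$.

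Take a grid of mesh $\epsilon$ in $t$. On the event that the Hölder constant is at most a given number, the probability that the vector vanishes for some $t$ is $O(\epsilon^{-2}\epsilon^{9/4})$, and is therefore zero. By Fubini's theorem, almost surely the 9-tuples of zeros of a common $D_{i,t}$ form a null set in $\mathbb R^9$. So each zero set is null.

If $t_n\to t$, the localisation in Section 3.3 and dominated convergence now give
$$n^{2/3}\,\mathrm{reg}\to\sum_i\int|a_is|\,\big|I\{D_{i,t}(s)>0\}-I(a_is>0)\big|\,ds .$$
At a minimiser this equals $\mathcal R$, which by Step 2 is the same for all minimisers. Tightness of $\hat t_n$ gives convergence in probability.

If $\mathcal R=0$ then every $\mathcal Z_i(t)$ equals $\{0\}$. Then $\Lambda(t)\ge0$, contrary to Step 1. This proves (ii).

*Step 4: the two scales.* The penalty in (2.5) is positive if $\min_jt_j<0$, and zero otherwise. All minimisers have the same simple zeros, and hence the same total penalty. So either all of them have a negative coordinate, or none has.

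Let $\mathcal F$ be the first of these events. The minimisers form a closed set that excludes 0, and $\hat t_n$ is tight with all its limit points in that set. The statements about $\hat h_\wedge$ and $\hat h_\vee$ in (iii) follow.

To see that $\mathcal F$ has positive probability, choose a continuous odd function $z$ with the following properties. Its only zeros are $-6$, $0$ and $6$. Within distance 2 of them it is linear, with slopes $a_1$, $-a_1$ and $a_1$. It equals $a_1s$ for large $|s|$. Finally $\int_0^6z=-H$, where $H$ is large.

Define an array in $\mathbb B$ by choosing $B_{11}$ so that $Z_1'=z$, and setting the other components to zero. For $t=(-1,-1)$ the function $D_{1,t}=K*z$ has the same zeros and slopes as $z$. So $t$ is regular, and $\Lambda(t)=-2H+C$ with $C$ independent of $H$. For large $H$, therefore,
$$\Lambda(-1,-1)<\sum_i\inf_s\,\mathrm{sgn}(a_i)Z_i(s),$$
the right side being $-H$.

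Both sides are continuous at this array, so by full support the inequality holds for the Brownian array with positive probability. The right side is a lower bound for $\Lambda$ on $[0,\infty)^2$. Hence $\pi>0$, which completes the proof of (iii).

*Step 5: the scale $n^{-1/6}$ occurs.* Take a common bandwidth, and write $D_u=D_{1,(-u,-u)}$ and $W=B_{11}+B_{12}$. In this step $C$ may depend on the Brownian paths.

For integers $H_0,H\ge1$ and rational $\delta\in(0,1)$, define $\psi$ by $\psi(0)=0$ and
$$\psi'=-\frac H\delta\,I_{[1-\delta,1]}+\frac{H+H_0}\delta\,I_{(1,1+\delta]}.$$
A superscript $\psi$ will indicate that $\psi$ has been added to $B_{11}$. This creates a narrow well of depth $H$ at $s=1$. With $w_0=-a_1/(\beta_{11}+\beta_{12})>0$, the zero of $D_{1,(w_0,w_0)}$ is at $s=1$, and so
$$\Lambda^\psi(w_0,w_0)=\Lambda(w_0,w_0)-H.\tag{3.24}$$
We shall choose $\psi$ so that no point $(-u,-u)$ does as well.

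By (3.9) and continuity at regular points, it suffices to consider rational $u>0$. Bulinskaya's lemma states that a $C^1$ process with bounded one-dimensional densities almost surely has only simple zeros (see Azaïs and Wschebor, 2009). So almost surely all these points are regular, both for $B$ and for each of the countably many shifted arrays. Also, almost surely, $D_u(\pm3)\neq0$.

Put $w=\delta+1/u$, and note that $\mathcal K_u\psi$ vanishes outside $[1-w,1+w]$. Suppose that, for some $V$,
$$\Big|\int_{\{D_u^\psi<0\}}d\psi\Big|\le V,\qquad|\mathcal K_u\psi|\le Vu,\qquad|(\mathcal K_u\psi)'|\le Vu/w.\tag{3.25}$$
We claim that then
$$\Lambda^\psi(-u,-u)\ge cu-\Xi(V),\tag{3.26}$$
where $\Xi(V)$ is almost surely finite and depends on neither $u$ nor $\psi$.

To prove this, consider an interval of length $l$ within a fixed compact set. Suppose it contains $N$ zeros, each with penalty at least $1/b$. By Hölder continuity of $Z_i$, its contribution to $\Lambda^\psi$, excluding the integral against $d\psi$, is at least
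$$N/b-Cl^{2/5}(N+1)^{3/5}\ge-C(1+l\,b^{3/2}).\tag{3.27}$$

Let $u\le1$. By (3.4) and (3.25), for each $i$ the zeros lie in a compact set that depends on $V$ but not on $u$ or $\psi$. On that set the slope is $a_i+O(u)$. Either there is just one zero, or $u$ is bounded away from zero and (3.27) applies with $b$ bounded. Both cases give (3.26).

Now let $u>1$. The part of $\Lambda^\psi(-u,-u)$ that does not come from $i=1$ and $|s|\le3$ is unaffected by $\psi$. By Lemma 3.2 it is the limit of $n^{2/3}(\mathrm{CV}^\circ-L^\circ)$ at $h=n^{-1/3}/u$. A tight sequence has an almost surely finite lower limit, so (3.17) shows that this part is at least $cu-C$, simultaneously for all rational $u>1$.

On $[-3,3]$, Hölder continuity and $\int K''=0$ give $|D_u'|\le Cu^{8/5}$, while $\gamma_1\asymp u$. So (3.27) applies with $b=Cu^{3/5}$ outside $[1-w,1+w]$, and with $b=C(u^{3/5}+V/w)$ inside. The contribution of $[-3,3]$ is therefore at least
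$$-V-C\big(1+u^{9/10}+V^{3/2}u^{1/2}\big).$$
This is $o(u)$ as $u\to\infty$, and (3.26) follows.

We now choose the parameters in order.

1. Since $|\mathcal K_uW(1)|\le C(u^{1/4}+u)$, we can choose $H_0$ so that $D_u(1)+H_0K(0)u>0$ for all $u\ge0$.

2. There is a constant $C_K$, depending only on $K$, such that (3.25) always holds with $V=C_K(H+H_0)$. We take $C_K$ large enough also for its use in item 4. Choose $H$ so that the right side of (3.24) is less than $\min\{0,-\Xi(C_KH_0)\}-1$.

3. By (3.26), we can choose $u_0$ so that $\Lambda^\psi(-u,-u)\ge0$ for all rational $u>u_0$, whatever the value of $\delta$.

4. Uniformly in $s$ and $u\le u_0$,
$$\mathcal K_u\psi(s)=H_0uK\{u(s-1)\}+O(\delta u^2),$$
and the corresponding formula for the derivative has error $O(\delta u^3)$. By item 1, for small $\delta$ we have $D_u^\psi>0$ on $[1-\delta,1+\delta]$ for all $u\le u_0$. The integral in (3.25) then vanishes, and for small $\delta$ the other two bounds hold with $V=C_KH_0$. So $\Lambda^\psi(-u,-u)\ge-\Xi(C_KH_0)$ for all rational $u\le u_0$.

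Thus, almost surely, some $\psi$ in a countable family satisfies
$$\Lambda^\psi(w_0,w_0)<\inf_{u>0}\Lambda^\psi(-u,-u).$$
One fixed $\psi$ does so with positive probability. The shifted array and $B$ have equivalent laws, so the same inequality holds for $\Lambda$ with positive probability. It excludes $\mathcal F$, and hence $\pi<1$. This proves (iv). ∎
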